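# Identifying Outcome-Oriented Root Causes in Nonlinear Confounded Systems via Fixed Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcome-Oriented Root-Cause Analysis (OORCA) asks for the intervened ancestors of an outcome, given normal and abnormal data but no causal graph. It was posed for linear models without hidden confounders. We allow arbitrary nonlinear mechanisms and arbitrary hidden confounders in acyclic systems with continuous positive densities. We require instead that each intervention invertibly distorts the output of a mechanism, and that the distortions have a fixed point.

Under a faithfulness condition, our **F**ixed-**P**oint **R**oot **C**ause (FPRC) procedure recovers the set of intervened variables exactly. It reports only intervened ancestors of the outcome. It finds each one that has a non-intervened child on a path to the outcome or shares a hidden parent with the outcome. For smooth positive models on a cube, a fixed point always exists, and faithfulness holds on an open dense set for every graph and every confounding pattern. In generic models of this kind, alternating FPRC with repairs fixes exactly the intervened ancestors. Under density, Lipschitz and margin-$\varepsilon$ conditions, with conditioning sets of fixed size $s$ and $p\ge1/\varepsilon$ variables, the minimax sample size is $\Theta(\varepsilon^{-(s+2)}\log p)$.

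## 1 Introduction

**Root-Cause Analysis (RCA)** locates the mechanisms of a system that changed between a normal and an abnormal period. Many of these changes may be irrelevant to the quantity an operator cares about. Anonymous (n.d.) therefore posed OORCA, which asks only for the changed mechanisms upstream of an outcome $Y$. That work treats linear models with independent noises and leaves two extensions open: hidden confounders and nonlinear mechanisms.

Hidden confounders are the harder obstacle. Nonparametric RCA usually clears a variable by finding a conditioning set under which its law is the same in both periods. If an unmeasured workload affects every component, the graph implies no such invariance for any descendant of an intervened variable. Existing methods accordingly return supersets of the intervened variables, or families of possible answers (Jaber et al., 2020; Yang et al., 2024; Rahman et al., 2026).

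However, invariance can survive at a single point. Let $X_1=U+\Phi_1$ and $Y=X_1+U+\Phi_Y$, with independent standard Gaussian inputs and $U$ hidden. Suppose a fault doubles $X_1$. The law of $Y$ given $X_1=x$ changes from $\mathcal N(3x/2,3/2)$ to $\mathcal N(5x/4,3/2)$, so an invariance test cannot clear $Y$. Yet the two laws agree at $x=0$, the value that the fault leaves unchanged.

Econometricians have used such crossing points when the roles of instrument, treatment and outcome are known (Torgovitsky, 2015; D'Haultfœuille & Février, 2015; D'Haultfœuille et al., 2024). We develop the idea for any number of unknown interventions in an unknown graph.

Our contributions are:

- **Identification.** For output distortions with a fixed point, and under pointwise faithfulness, the two laws determine all intervened variables. FPRC reports no irrelevant intervention and finds every *visible* root cause (Definition 2, Theorem 1).
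- **A complete graphical criterion.** We characterize which conditional laws agree at some point in generic smooth positive models on a cube (Theorem 2). Our faithfulness condition is therefore generic for every graph.
- **Optimal sample complexity.** Under quantitative regularity conditions, for fixed $s$ and $p\ge1/\varepsilon$, we prove matching upper and lower bounds (Theorem 3).
- **Limits.** Neither the fixed-point condition nor visibility can simply be dropped (Theorem 4).

## 2 Problem Definition

**Notations.** The observed variables are $X_1,\dots,X_p$ and $Y=X_{p+1}$. We identify them with the nodes $V=[p+1]$. The directed acyclic graph $\mathcal G$ has node set $V\cup H$, where $H$ is a finite set of hidden nodes without parents. We write $Pa(v)$ for the *observed* parents of $v$ and set $Fa(v)=Pa(v)\cup\{v\}$. The set $An(T)$ consists of the observed ancestors of $T$, including the observed nodes of $T$. A tilde marks the abnormal regime.

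**Data Generation Process.** The hidden variables $U=(U_m)_{m\in H}$ are independent and uniform on $[0,1]$. Each observed $X_v$ takes values in an interval $\mathcal X_v$. It is drawn from a density $k_v(x_v\mid x_{Pa(v)},u)$, which depends on $u$ only through the hidden parents of $v$. The kernels need only be measurable, so the distribution and dimension of a confounder are unrestricted.

**Anomalies Modeling.** An unknown set $I\subseteq[p]$ is intervened. As in Anonymous (n.d.), $Y\notin I$.

**Definition 1** (Output Distortion). *For $i\in I$, the value $Z_i$ drawn from $k_i$ is replaced by $h_i(X_{Pa(i)},Z_i)$, where each $h_i(x_{Pa(i)},\cdot)$ is a $C^1$ diffeomorphism of $\mathcal X_i$.*

Let $g_i(x_{Pa(i)},\cdot)$ be the inverse map. For $i\notin I$, let both maps be the identity. The abnormal kernels are

$$\tilde k_i(x_i\mid x_{Pa(i)},u)=k_i\big(g_i(x_{Pa(i)},x_i)\mid x_{Pa(i)},u\big)\,\big|\partial_i g_i(x_{Pa(i)},x_i)\big|,\tag{1}$$

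where $\partial_i=\partial/\partial x_i$. The normal marginal densities are

$$q_T(x_T)=\int\prod_{v\in V}k_v\;dx_{V\setminus T}\,du,\qquad T\subseteq V,\tag{2}$$

and $\tilde q_T$ is defined likewise. We assume throughout that they are finite, positive and continuous. The two laws then determine every conditional density at every point.

**Assumption 1** (Fixed Point). *There is an $x^*\in\prod_{v\in V}\mathcal X_v$ with $h_i(x^*_{Pa(i)},x_i^*)=x_i^*$ for all $i\in I$.*

The point $x^*$ is unknown. It exists whenever every map $h_i(x_{Pa(i)},\cdot)$ has a fixed point, since its coordinates can be chosen in topological order. Two cases deserve mention.

- On a compact interval, every distortion has a fixed point.
- In the linear model $X_i=G_{i\cdot}X+Q_i\Phi_i$ with nonzero scales, an intervention is the distortion $h_i(x,z)=\tilde G_{i\cdot}x+(\tilde Q_i/Q_i)(z-G_{i\cdot}x)$. It has a fixed point if $\tilde Q_i\ne Q_i$, which the regularity assumption of Anonymous (n.d.) already requires. Here the noises $\Phi_i$ may be confounded.

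**Definition 2** (OORCA and Visibility). *Given $n$ independent samples of the observed variables from each regime, OORCA seeks $X^{RC}=I\cap An(Y)$. A root cause is **visible** if it has a non-intervened child in $An(Y)$ or shares a hidden parent with $Y$. We write $X^{vis}$ for the set of visible root causes.*

All root causes are visible if no two of them are joined by an edge. They are also all visible if one hidden variable affects every observed variable.

**Distinction from the Previous Setup.** We assume neither linearity, additive noise, non-Gaussianity nor causal sufficiency. The two samples are not paired. The restriction lies in Definition 1: an intervention may depend on hidden variables only through $Z_i$ and the observed parents. Rescaling only the private part of a confounded noise, for example, is not covered.

## 3 Our Method: Fixed-Point Invariance for the OORCA Problem

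### 3.1 Pre-step: Invariance at a Single Point

**Definition 3** (Witness). *A set $S\subseteq V\setminus\{j\}$ is a **witness** for $j$ if, for at least one value $x_S$, the law of $X_j$ given $X_S=x_S$ is the same in both regimes.*

To describe witnesses graphically, put

$$C(T)=\bigcup_{i\in I\cap An(T)}Fa(i).$$

Let $\mathcal G_T$ be the moral graph on $An(T)\cup H$. In this undirected graph, each $c\in An(T)$ forms a clique with all its parents, observed or hidden, and there are no other edges.

**Definition 4** (Shield). *Let $j\notin S$ and $T=S\cup\{j\}$. The set $S$ **shields** $j$ if every path in $\mathcal G_T$ from $j$ to $C(T)$ contains a node of $S$. Endpoints and paths of length zero count.*

**Lemma 1** (Fixed-Point Invariance). *Under Assumption 1, if $S$ shields $j$, then the law of $X_j$ given $X_S=x_S^*$ is the same in both regimes.*

Every non-intervened node has a shield, however it is confounded. We call the following shields **canonical**:

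$$C(\{j\})\quad\text{for }j\notin I,\qquad\qquad C(\{j,Y\})\cup\{Y\}\quad\text{for }j\notin I\cup An(Y).\tag{3}$$

### 3.2 From Witnesses to Intervened Ancestors

**Algorithm 1** (FPRC). The input is a family $\mathcal W_j$ of accepted witnesses for each $j\in V$.

1. **Intervened variables.** Let $\hat I=\{j:\mathcal W_j=\emptyset\}$.
2. **Certified ancestors.** Let $\hat A$ consist of the nodes $j\notin\hat I$ such that no member of $\mathcal W_j$ contains $Y$.
3. **Closure without $i$.** For each $i\in\hat I$, start from $B_i=\hat I\setminus\{i\}$. While some $j\notin B_i$ has a set $S\in\mathcal W_j$ with $S\subseteq B_i$, add $j$ to $B_i$.
4. **Output** $\hat X^{RC}=\{i\in\hat I:\hat A\not\subseteq B_i\}$.

Thus $i$ is reported when some certified ancestor of $Y$ cannot be cleared without using $i$.

### 3.3 Algorithm Details

For finite samples, we rescale the variables so that $x^*$ lies in the window $[0,1]^V$.

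**Algorithm 2** (Witness Test). The parameters are $s$, $M$ and $\varepsilon$. For each $j$ and each $S\subseteq V\setminus\{j\}$ with $|S|\le s$:

1. Divide $[0,1]^S$ into cubes of side $1/M$.
2. In each cube met by both samples, compute the two empirical distribution functions of $X_j$.
3. Put $S$ in $\mathcal W_j$ if their Kolmogorov distance is at most $\varepsilon/2$ in some cube.

## 4 Theory: FPRC Identifies the Visible Root Causes

All proofs are in the appendix. Our faithfulness condition is the converse of Lemma 1.

**Assumption 2** (Pointwise Faithfulness). *For every $j$, every witness for $j$ shields $j$.*

**Theorem 1** (Identifiability). *Under Assumptions 1 and 2, Algorithm 1 run on the families of all witnesses gives*

$$\hat I=I,\qquad X^{vis}\subseteq\hat X^{RC}\subseteq X^{RC}.\tag{4}$$

*In particular, it returns exactly $X^{RC}$ when all root causes are visible.*

The purpose of OORCA is to avoid needless repairs, and this purpose can be met without visibility. Repairing $i$ means resetting $h_i$ to the identity.

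**Corollary 1** (No Redundant Repair). *Suppose Assumption 1 holds, and Assumption 2 holds with each subset of $I$ as the intervened set. Repeatedly run FPRC on the current abnormal law and repair its output, until the output is empty. After at most $|X^{RC}|$ rounds of repairs, exactly $X^{RC}$ has been repaired and $Y$ has its normal law.*

Assumption 2 excludes a coincidence at every point of a continuum, so it needs justification. Fix $\mathcal G$ and $I$. Let $\mathcal M(\mathcal G,I)$ be the space of models $(k_v,g_i)_{v\in V,\,i\in I}$ in which every $\mathcal X_v=[0,1]$, all $k_v$ and $g_i$ are $C^\infty$ on the closed cube, $k_v>0$ and $\partial_ig_i>0$. Give it the $C^\infty$ topology. Assumption 1 holds throughout this space, with $x^*=0$.

**Theorem 2** (Generic Completeness). *For every $\mathcal G$ and $I$, there is an open dense subset of $\mathcal M(\mathcal G,I)$ on which, for all $j\in V$ and $S\subseteq V\setminus\{j\}$,*

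$$S\text{ is a witness for }j\iff S\text{ shields }j.$$

*The hypotheses of Corollary 1 also hold on an open dense subset.*

### 4.1 Finite-Sample Analysis

Let $\mathcal C(p,s,\kappa,L,\varepsilon)$ be the following class of models. Each $\mathcal X_v$ contains $[0,1]$, Assumption 1 holds with $x^*\in[0,1]^V$, and all canonical shields have size at most $s$. Moreover, for each $j$ and each $S\subseteq V\setminus\{j\}$ with $|S|\le s$, the following hold on $[0,1]^S$:

1. $q_S\ge\kappa$ and $\tilde q_S\ge\kappa$.
2. Both conditional distribution functions of $X_j$ are $L$-Lipschitz in $x_S$ for the maximum norm.
3. If $S$ does not shield $j$, their Kolmogorov distance is at least $\varepsilon$ at every $x_S$.

Neither $|I|$ nor the number of confounders is bounded.

**Theorem 3** (Minimax Sample Complexity).

*(a) On $\mathcal C(p,s,\kappa,L,\varepsilon)$, Algorithms 1 and 2 with $M=\lceil8L/\varepsilon\rceil$ satisfy (4) with probability at least $1-\delta$ whenever*

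$$n\ge\frac{64M^s}{\kappa\varepsilon^2}\log\frac{4(p+1)^{s+1}M^s}{\delta}.$$

*(b) For each $s\ge1$ there are $\kappa,L,\varepsilon_0,c>0$, depending only on $s$, with the following property. Let $\varepsilon\le\varepsilon_0$, $p\ge\max(16,s+1)$ and $n\le c\,\varepsilon^{-(s+2)}\log p$. Then every estimator of $X^{RC}$ errs with probability at least $1/2$ on some model in $\mathcal C(p,s,\kappa,L,\varepsilon)$ whose root causes are all visible.*

For these constants, fixed $\delta<1/2$ and $p\ge1/\varepsilon$, the two bounds have the same order.

### 4.2 Computational Complexity Analysis

Algorithm 2 performs at most $(p+1)^{s+1}$ tests, each of which bins and sorts $2n$ points. Algorithm 1 is polynomial in $p$ and the number of accepted sets. FPRC therefore runs in polynomial time for fixed $s$. Without a bound on $s$, the search is exponential.

## 5 Limits of Identification

Our study is theoretical. In place of experiments, we examine what happens when the conditions fail.

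**Theorem 4** (Non-Identifiability).

*(a) **No fixed point.** Let $q,\tilde q$ be positive densities on $\mathbb R^V$, all of whose marginals are continuous. Suppose $\tilde q_{\{i\}}(x)=q_{\{i\}}(x-t)$ for some $i\in[p]$ and $t\neq0$. Then $(q,\tilde q)$ is generated by a model with $I=X^{RC}=\{i\}$ and $h_i(z)=z+t$. In particular, for every $i\in[p]$, the pair $\mathcal N(0,\mathrm{Id})$, $\mathcal N(\mathbf 1,\mathrm{Id})$ is generated by a model with $X^{RC}=\{i\}$ that satisfies Assumption 2.*

*(b) **No visibility.** Let $I=\{1,2\}$. Every model in $\mathcal M(X_1\to X_2\to Y,\,I)$ has the same two laws as a model in $\mathcal M(X_1\leftarrow X_2\to Y,\,I)$. One satisfies Assumption 2 if and only if the other does.*

Part (b) shows that some restriction like visibility is needed. We do not claim that every invisible root cause is unidentifiable.

## 6 Related Work

**RCA without Confounders.** Invariant prediction (Peters et al., 2016) and RCD (Ikram et al., 2022) test whole conditional laws. iSCAN (Chen et al., 2023) finds shifted mechanisms in nonlinear additive noise models. Anonymous (n.d.) introduced the outcome-oriented objective.

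**RCA with Confounders.** Jaber et al. (2020) characterize equivalence under unknown soft interventions, and Varici et al. (2022) treat linear models. Yang et al. (2024) recover a superset of the intervened variables, using exponential-family noises and more environments than interventions. Caetano et al. (2026) rank candidates over a partial ancestral graph. Rahman et al. (2026) use graphical knowledge and general distributional constraints to narrow a family of candidate solutions. For output distortions with a fixed point, Theorem 1 recovers $I$ exactly from two regimes without a graph.

**Crossing Points.** Our closest precedent is D'Haultfœuille et al. (2024), who test an exclusion restriction at values where an instrument is locally irrelevant. Lemma 1 is a graphical version of their observation, stated with the moral graphs of Lauritzen et al. (1990). Related arguments appear in Torgovitsky (2015) and D'Haultfœuille & Février (2015). Output distortions are modified treatment policies (Haneuse & Rotnitzky, 2013). Theorem 4(a) is in the spirit of Gunsilius (2021). Boeken et al. (2024) study topological genericity of ordinary faithfulness, which concerns dependence at some conditioning values rather than all.

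## 7 Conclusion

A fixed point of the interventions preserves conditional invariances that hidden confounding otherwise destroys. Under a faithfulness condition that is generic in smooth models on a cube, these invariances identify all intervened variables and certify all visible root causes. Feedback loops, interventions on hidden variables, and a full description of the identifiable invisible root causes are left for future work.

## References

- Anonymous (n.d.). Identifying outcome-oriented root causes via cross regression. Manuscript.
- Boeken, Forré & Mooij (2024). Are Bayesian networks typically faithful? arXiv preprint.
- Caetano, Arone & Maciel (2026). Root cause analysis with latent confounders using partial ancestral graphs. arXiv:2606.20912.
- Chen, Bello, Aragam & Ravikumar (2023). iSCAN: Identifying causal mechanism shifts among nonlinear additive noise models. *NeurIPS*.
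- D'Haultfœuille & Février (2015). Identification of nonseparable triangular models with discrete instruments. *Econometrica*.
- D'Haultfœuille, Hoderlein & Sasaki (2024). Testing and relaxing the exclusion restriction in the control function approach. *Journal of Econometrics*.
- Gunsilius (2021). Nontestability of instrument validity under continuous treatments. *Biometrika*.
- Haneuse & Rotnitzky (2013). Estimation of the effect of interventions that modify the received treatment. *Statistics in Medicine*.
- Ikram et al. (2022). Root cause analysis of failures in microservices through causal discovery. *NeurIPS*.
- Jaber, Kocaoglu, Shanmugam & Bareinboim (2020). Causal discovery from soft interventions with unknown targets: Characterization and learning. *NeurIPS*.
- Lauritzen, Dawid, Larsen & Leimer (1990). Independence properties of directed Markov fields. *Networks*.
- Massart (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*.
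- Peters, Bühlmann & Meinshausen (2016). Causal inference by using invariant prediction. *JRSS B*.
- Rahman, Lee, Jiang, Jonnalagedda, Guo & Kocaoglu (2026). Beyond conditional independence: Root cause analysis with deep causal models. arXiv:2609.36771.
- Torgovitsky (2015). Identification of nonseparable models using instruments with small support. *Econometrica*.
- Varici, Shanmugam, Sattigeri & Tajer (2022). Intervention target estimation in the presence of latent variables. *UAI*.
- Yang, Salehkaleybar & Kiyavash (2024). Learning unknown intervention targets in structural causal models from heterogeneous data. *AISTATS*.

# Appendix

## A Proofs of Identifiability

**Proof of Lemma 1.** Let $T=S\cup\{j\}$. In (2), integrate out $V\setminus An(T)$ in reverse topological order. Only the kernels of $An(T)$ remain.

Let $K$ be the component of $j$ in $\mathcal G_T$ after deleting $S$. The arguments of each kernel form a clique. Hence they either lie in $K\cup S$ and meet $K$, or avoid $K$. By Tonelli's theorem, $q_T(x_S^*,x_j)$ is a product of two integrals, one for each kind of kernel. The second does not depend on $x_j$. The same holds for $\tilde q_T$, and all four integrals are finite and positive because the products are.

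Let $i\in I$ have a kernel of the first kind. Since $S$ shields $j$, we have $Fa(i)\cap K=\emptyset$, so $Fa(i)\subseteq S$. At $x_S^*$, equation (1) gives $\tilde k_i=\lambda_ik_i$ with the constant $\lambda_i=|\partial_ig_i(x^*_{Fa(i)})|$. Therefore $\tilde q_T(x_S^*,\cdot)$ is proportional to $q_T(x_S^*,\cdot)$, and the conditional laws coincide. ∎

**The sets in (3) are shields.** A non-intervened node $j$ is not in $C(\{j\})$, by acyclicity. If $j\notin An(Y)$, it is not in $C(\{Y\})\cup\{Y\}$ either. So $j\notin S$ for both choices of $S$. The set $An(S\cup\{j\})$ equals $An(j)$ or $An(\{j,Y\})$, respectively. Thus $C(S\cup\{j\})\subseteq S$, and every path to this set ends in $S$.

**Proof of Theorem 1.** We use only the following property, which follows from Lemma 1 and Assumption 2:

> (P) Every canonical shield is accepted, and every accepted set is a shield.

By Definition 4, $S$ does not shield $j$ in any of these cases:

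- (N1) A directed path from $I$ to $j$, possibly of length zero, avoids $S$.
- (N2) The node $j$ has an intervened child in $An(S)$.
- (N3) We have $j=Y$, and $Y$ shares a hidden parent with a node of $X^{RC}\setminus S$.

By (N1), intervened nodes have no accepted set. By (3), all other nodes have one. Hence $\hat I=I$ and $Y\in\hat A$. The second set in (3) gives $\hat A\subseteq An(Y)$.

*No false report.* Let $i\in I\setminus An(Y)$. Each $j\in An(Y)$ either lies in $I\setminus\{i\}$ or has the accepted set $C(\{j\})\subseteq An(j)\setminus\{j\}$. Induction in topological order gives $An(Y)\subseteq B_i$. So $i$ is not reported.

*Visible root causes are reported.* Let $i\in X^{vis}$. It never enters $B_i$, because $\mathcal W_i=\emptyset$. If $i$ shares a hidden parent with $Y$, then (N3) keeps $Y$ out of $B_i$, and $i$ is reported.

Otherwise, take a directed path from $i$ to $Y$ whose second node is not intervened. Let $m_1,\dots,m_a$ be the maximal run of non-intervened nodes following $i$. None of them enters $B_i$, since the first to enter would contradict (N1). Either $m_a=Y$, or $m_a$ has an intervened child in $An(Y)$. In the latter case, (N2) shows that no accepted set for $m_a$ contains $Y$. In both cases $m_a\in\hat A\setminus B_i$, so $i$ is reported. ∎

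**Proof of Corollary 1.** Repairs preserve Assumption 1. While a root cause remains, the last intervened node on a directed path from it to $Y$ is visible. By Theorem 1, each round then repairs at least one root cause and nothing else. When none remains, all kernels of $An(Y)$ are normal. ∎

## B Proof of Theorem 2

In this appendix, node sets may contain hidden nodes. We write $x_m=u_m$ for $m\in H$, and in (2) we integrate only the coordinates outside $T$. Definition 4 applies unchanged. The ratio $\rho_T=\tilde q_T/q_T$ is smooth and positive.

Let $\mathcal D(j,S)$ be the set of models in which $\rho_{S\cup\{j\}}(w,\cdot)$ is non-constant for every $w\in[0,1]^S$. Equivalently, the two laws of $X_j$ given $X_S=w$ differ for every $w$. This set is open, because the oscillation of the ratio has a positive minimum over the compact cube.

We show that $\mathcal D(j,S)$ is dense whenever $S$ does not shield $j$. Lemma 1 and a finite intersection then give the first claim. The second follows because the projections $\mathcal M(\mathcal G,I)\to\mathcal M(\mathcal G,I')$, for $I'\subseteq I$, are continuous and open.

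### B.1 Perturbation Tools

The first lemma handles all conditioning values at once.

**Lemma 2.** *Let $K$ be a compact metric space. Let $f(a,b,w,y)$ be defined near $\{0\}\times\{0\}\times K\times(0,1)$, with $a,b\in\mathbb R^d$. Suppose $f$ and all its derivatives in $(a,b,y)$ are jointly continuous. Suppose that for each $w\in K$ there is a $y$ with $\nabla_bf(0,0,w,y)\ne0$. Then there are smooth, compactly supported functions $a:(0,1)\to\mathbb R^d$, arbitrarily small in $C^\infty$, such that $y\mapsto f(a(y),a'(y),w,y)$ is non-constant for every $w\in K$.*

*Proof.* By compactness and continuity, there are finitely many distinct points $y_\nu$ and indices $l_\nu$ such that $\max_\nu|\partial_{b_{l_\nu}}f(0,0,w,y_\nu)|$ is bounded away from zero on $K$. Fix $r\ge1$ and a smooth, compactly supported $\zeta$ equal to one near these points. Put

$$a(y)=\tau\zeta(y)\sum_\nu(y-y_\nu)_+^{r+1}e_{l_\nu},$$

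where $e_l$ is the $l$-th unit vector. This function is $C^r$, with norm $O(\tau)$. By the chain rule, the $r$-th derivative of $y\mapsto f(a(y),a'(y),w,y)$ jumps at $y_\nu$ by

$$\tau\,(r+1)!\;\partial_{b_{l_\nu}}f\big(a(y_\nu),a'(y_\nu),w,y_\nu\big).$$

For small $\tau>0$, some jump is nonzero for every $w$. The oscillation over the support of $\zeta$ therefore has a positive minimum on $K$. A sufficiently fine mollification of $a$ keeps this property and the $C^r$ bound. Since $r$ and $\tau$ are arbitrary, the lemma follows. ∎

**Warps.** Let $c\in V$. Let $\chi$ be a small smooth function of $x_c$ and the parents of $c$ that vanishes at $x_c\in\{0,1\}$. *Warping $c$ by $\chi$* replaces $\tilde k_c$ with

$$\tilde k_c(x_c+\chi\mid\cdot)\,(1+\partial_c\chi).$$

This can be done within $\mathcal M(\mathcal G,I)$ in two ways.

- A **$k$-warp** keeps $g_c$ and redefines $k_c$ through (1). Here $\chi$ may depend on hidden parents.
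- A **$g$-warp** keeps $k_c$ and replaces $g_c$ by $g_c(x_{Pa(c)},x_c+\chi)$. It requires that $c\in I$ and that $\chi$ be free of hidden variables. It leaves the normal law unchanged.

In both cases the model tends to the original as $\chi\to0$ in $C^\infty$.

Call $\chi(x_c)$ *pinned at $z$* if $\chi(z)=0$ and $\chi'(z)=1$. Such functions exist for every $z\in[0,1]$, with support arbitrarily near $z$. Warping by $\tau\chi$ then multiplies $\tilde k_c(z\mid\cdot)$ by $1+\tau$.

For $c\notin T$, define

$$\tilde A(w,y)=\int\tilde k_c(y\mid\cdot)\;\partial_y\Big[\prod_{v\ne c}\tilde k_v\Big|_{x_c=y}\Big],\qquad A(w,y)=\int\tilde k_c(y\mid\cdot)\;\partial_y\Big[\prod_{v\ne c}k_v\Big|_{x_c=g_c(x_{Pa(c)},y)}\Big].$$

Here $x_T=w$, and the integrals run over the coordinates outside $T\cup\{c\}$. Under a $k$-warp by $\tau\chi(x_c)$, the derivative of $\tilde k_c$ at $\tau=0$ is $\partial_c(\chi\tilde k_c)$. Integration by parts gives, at $\tau=0$,

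$$\frac{d}{d\tau}\tilde q_T(w)=-\int\chi(y)\tilde A(w,y)\,dy,\qquad\frac{d}{d\tau}q_T(w)=-\int\chi(y)A(w,y)\,dy.\tag{5}$$

For the second identity, first substitute $x_c=g_c(x_{Pa(c)},y)$ in (2). Under a $g$-warp, the first identity holds and $q_T$ is unchanged.

**Sensitivity.** The *default warp* of $c$ is the $g$-warp if $c\in I$ and the $k$-warp otherwise. Let $w\in[0,1]^T$ and $\alpha,\beta\in\mathbb R$. Call $c$ *sensitive at $(w,\alpha,\beta)$* if some default warp by $\tau\chi(x_c)$ changes $\alpha\tilde q_T(w)-\beta q_T(w)$ to first order in $\tau$. This is an open condition on $(w,\alpha,\beta)$.

**Lemma 3.** *Let $c\in V\setminus T$ have a child $c'$. Let $K$ be a compact set of triples $(w,\alpha,\beta)$, with $\beta=0$ on $K$ if $c\in I$. Suppose that for each triple there is a value $x_c=y$ such that $c'$ is sensitive at $((w,y),\alpha,\beta)$. Then an arbitrarily small warp makes $c$ sensitive at every triple in $K$.*

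*Proof.* By (5), it suffices to make $(\alpha\tilde A-\beta A)(w,\cdot)$ non-constant for each triple. By compactness, finitely many functions $\chi_1,\dots,\chi_d$ suffice in the hypothesis. Apply the default warp of $c'$ by $\sum_la_l(x_c)\chi_l(x_{c'})$.

The new $\alpha\tilde A-\beta A$ has the form $f(a(y),a'(y),(w,\alpha,\beta),y)$. The argument $a'(y)$ arises when $\partial_y$ acts on the kernel of $c'$. At $a=b=0$, the derivative $\partial_{b_l}f$ is the first-order change of $\alpha\tilde q_{T\cup\{c\}}(w,y)-\beta q_{T\cup\{c\}}(w,y)$ under the default warp of $c'$ by $\tau\chi_l$. By continuity we may take $y\in(0,1)$ in the hypothesis, so Lemma 2 applies. ∎

We record a consequence.

> (S) If $c\in An(T)$, the models in which $c$ is sensitive at $(w,1,0)$ for all $w\in[0,1]^T$ are dense.

If $c\in T$, a function pinned at $w_c$ gives the derivative $\tilde q_T(w)>0$ in every model. Otherwise, induct on the length of a shortest directed path from $c$ to $T$. Apply the induction hypothesis to the next node on the path and the set $T\cup\{c\}$, and then use Lemma 3.

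### B.2 Moving the Density Ratio

Let $\mathcal R(c,T)$ be the set of models in which, for every $w$, some $k$-warp of $c$ changes $\rho_T(w)$ to first order.

**Lemma 4.** *Let $c\in An(T)$, and let $m\notin T$ be either $c$ or a parent of $c$, observed or hidden. If $\mathcal D(m,T)$ is dense, then so is $\mathcal R(c,T)$.*

*Proof.* **Case 1: $c\in T$.** Take a model in $\mathcal D(m,T)$ and fix $w$. By (1), a $k$-warp affects $k_c(w_c\mid\cdot)$ only through the behavior of $\chi$ near $x_c=h_c(x_{Pa(c)},w_c)$.

Suppose $h_c(x_{Pa(c)},w_c)\ne w_c$ for some parent value consistent with $w$. Warp by $\tau\varphi(x_{Pa(c)})\chi(x_c)$, where $\varphi\ge0$ is a narrow bump at that value and $\chi$ is pinned at $w_c$ with small support. Then $q_T(w)$ is unchanged, while $\tilde q_T(w)$ has a positive derivative.

Otherwise $w_c$ is fixed for all consistent parent values. Warp by $\tau\varphi(x_m)\chi(x_c)$, with $\chi$ pinned at $w_c$. Both kernels at $w_c$ are multiplied by $1+\tau\varphi(x_m)$. The derivative of $\log\rho_T(w)$ is

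$$\tilde{\mathbb E}[\varphi(X_m)\mid X_T=w]-\mathbb E[\varphi(X_m)\mid X_T=w].\tag{6}$$

It is nonzero for some polynomial $\varphi$, because the two conditional laws differ.

**Case 2: $c\in I\setminus T$.** By (5), it suffices to make

$$\Gamma(w,\cdot)=\frac{\tilde A(w,\cdot)}{\tilde q_T(w)}-\frac{A(w,\cdot)}{q_T(w)}$$

not identically zero, for every $w$. By (S), we may start from a model with $\tilde A(w,\cdot)\not\equiv0$ for every $w$.

Apply a $g$-warp by $a(x_c)$. It has these effects:

- $\tilde A$ becomes $(1+a'(y))\,\tilde A_1(a(y),w,y)$, where $\tilde A_1$ is smooth and $\tilde A_1(0,w,y)=\tilde A(w,y)$.
- $A$ becomes $(1+a'(y))^2A(w,y+a(y))$.
- $q_T$ is unchanged.
- For small $a$, the new value $z$ of $\tilde q_T(w)$ stays in a fixed compact interval $J\subset(0,\infty)$.

The new $\Gamma$ thus equals $(1+a'(y))^2f(a(y),a'(y),(w,z),y)$, where

$$f=\frac{\tilde A_1(a,w,y)}{(1+b)z}-\frac{A(w,y+a)}{q_T(w)}.$$

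At $a=b=0$ we have $\partial_bf=-\tilde A(w,y)/z$. Lemma 2 applies with $K=[0,1]^T\times J$.

**Case 3: $c\notin I\cup T$.** Follow a directed path from $c$ to $T$ until it first meets $I\cup T$. Write this segment as $c=c_0\to\dots\to c_\ell$, where $\ell\ge1$. Put $T_0=(T\cup\{m\})\setminus\{c\}$ and $T_{\nu+1}=T_\nu\cup\{c_\nu\}$. We show, by descending induction on $\nu$, that a dense set of models satisfies:

> ($*_\nu$) Every $w\in[0,1]^T$ has an extension $w'\in[0,1]^{T_\nu}$ such that $c_\nu$ is sensitive at $(w',1/\tilde q_T(w),1/q_T(w))$.

Consider $\nu=\ell$. If $c_\ell\in I$, the claim follows from (S), since a $g$-warp leaves $q$ unchanged. If $c_\ell\in T\setminus I$, a pinned function gives the derivative

$$\frac{\tilde q_{T_\ell}(w')}{\tilde q_T(w)}-\frac{q_{T_\ell}(w')}{q_T(w)}.$$

This is the difference of the two conditional densities of $X_{T_\ell\setminus T}$, a vector that includes $X_m$. On $\mathcal D(m,T)$ it is nonzero for some $w'$.

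Now take a model satisfying ($*_{\nu+1}$). The set $\{(w,1/\tilde q_T(w),1/q_T(w)):w\in[0,1]^T\}$ is compact. Cover it by the interiors of finitely many compact sets, on each of which a single choice of the extra coordinates makes $c_{\nu+1}$ sensitive. Append to each set its chosen coordinates in $T_\nu\setminus T$, and let $K$ be the union. Apply Lemma 3 to $c_\nu$, $T_\nu$ and $K$. If the warp is small enough, the perturbed triples $(w,1/\tilde q_T(w),1/q_T(w))$ are still covered. This gives ($*_\nu$).

If $m=c$, then ($*_0$) implies membership in $\mathcal R(c,T)$. Otherwise $T_0=T\cup\{m\}$. Fix $w$, take $\chi$ from ($*_0$), and let $\varphi(x_m)$ be the resulting derivative at the extension $(w,x_m)$. This function is smooth and not identically zero. Under the $k$-warp by $\tau\varphi(x_m)\chi(x_c)$, the derivative of $\log\rho_T(w)$ is $\int\varphi^2>0$. ∎

### B.3 Induction along an Unshielded Path

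Suppose $S$ does not shield $j$, and let $T=S\cup\{j\}$. We prove that $\mathcal D(j,S)$ is dense by induction on the length of a shortest path in $\mathcal G_T$ from $j$ to $C(T)$ that avoids $S$. Each case ends by applying Lemma 2 to the perturbed $\log\rho_T(w,y)$, with $x_S=w$ and $x_j=y$.

**Length zero.** If $j\in I$, apply a $g$-warp of $j$ by $a(x_j)$. The perturbed $\tilde q_T$ is $1+a'(y)$ times a positive smooth function of $(a(y),w,y)$. The $b$-derivative of the log-ratio at zero is therefore $1$.

Otherwise $j\in Pa(c)$ for some $c\in I\cap An(T)$. Start from a model given by (S). By compactness, choose $\chi_1,\dots,\chi_d$ such that at each point of $[0,1]^T$ one of them moves $\tilde q_T$ to first order. Apply a $g$-warp of $c$ by $\sum_la_l'(x_j)\chi_l(x_c)$. It leaves $q_T$ unchanged, so the $b$-gradient is nonzero.

**Positive length.** Now $j\notin I$. Let $m$ be the next node on the path. Since $An(T\cup\{m\})=An(T)$, adding $m$ changes neither the moral graph nor the set $C$. The rest of the path avoids $T$, so $\mathcal D(m,T)$ is dense by induction. The nodes $j$ and $m$ lie in the clique of some $c\in An(T)$.

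If $c=j$, start from a model in $\mathcal D(m,T)$. By compactness, choose polynomials $\varphi_1,\dots,\varphi_d$ such that at each point one of them makes (6) nonzero. Apply a $k$-warp of $j$ by $\sum_la_l(x_j)\varphi_l(x_m)$. The $b_l$-derivative of the log-ratio at zero is exactly (6) with $\varphi=\varphi_l$.

If $c\ne j$, then $j$ is a parent of $c$. By Lemma 4, we may start from a model in $\mathcal R(c,T)$. By compactness, finitely many functions $\chi_l$ suffice in the definition of $\mathcal R(c,T)$. The $k$-warp of $c$ by $\sum_la_l'(x_j)\chi_l$ has a nonzero $b$-gradient everywhere.

This completes the induction and the proof of Theorem 2. ∎

## C Proof of Theorem 3

**Upper bound.** We use the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990). The empirical distribution function of $N$ i.i.d. observations is at Kolmogorov distance at least $t$ from the truth with probability at most $2e^{-2Nt^2}$.

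Fix $j$, $S$, a cube and a regime. The cube has probability $\pi\ge\kappa M^{-s}$ and contains $N\sim\mathrm{Bin}(n,\pi)$ observations. Call it *bad* if it is empty, or if its empirical distribution function is at distance at least $\varepsilon/8$ from that of $X_j$ given the cube. This has probability at most

$$2\,\mathbb E\,e^{-N\varepsilon^2/32}=2\big(1-\pi(1-e^{-\varepsilon^2/32})\big)^n\le2e^{-n\pi\varepsilon^2/64}.$$

There are at most $2(p+1)^{s+1}M^s$ choices, so with probability at least $1-\delta$ no cube is bad.

On that event, $L/M\le\varepsilon/8$ implies that each empirical distribution function is at distance less than $\varepsilon/4$ from the conditional distribution function at every point of its cube. By Lemma 1, each canonical shield is accepted in the cube containing $x_S^*$. By the margin condition, no non-shield is accepted. So (P) holds, and (4) follows.

**Lower bound.** For each $R\subset[p]$ with $|R|=s$, we build a model on the cube with $I=[p]$ and $X^{RC}=R$. The variables $X_i$ have no observed parents, and $Pa(Y)=R$. For $i\in R$, a hidden $U_i$ is a parent of $X_i$ and $Y$, and

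$$k_i(z\mid u_i)=1+\tfrac12(2u_i-1)(2z-1).$$

The other $k_i$ are uniform. Every distortion has inverse $g(x)=x+x(1-x)/2$, so $1/2\le g'\le3/2$.

For $i\in R$, put $\xi_i=6(2u_i-1)-(2x_i-1)$ and $\Delta_i=x_i(1-x_i)$. Then $|\xi_i|\le7$ and $\mathbb E[2U_i-1\mid Z_i=z]=(2z-1)/6$. Hence, given $X_1,\dots,X_p$, the mean of $\xi_i$ is $0$ in the normal regime and $\Delta_i$ in the abnormal regime.

Let $\theta=8\varepsilon$ and $r=20\sqrt s\,\theta$. Choose $\varepsilon_0$ so that $r\le1/12$. Fix a smooth $\psi:[0,\infty)\to[0,1]$ equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. With $\Delta=(\Delta_i)_{i\in R}$, define

$$\eta=\theta\,\psi\!\left(\frac{\|\Delta\|_2^2}{r^2}\right),\qquad\gamma=\eta\,\frac{\sum_{i\in R}\Delta_i\xi_i}{\|\Delta\|_2^2},\qquad k_Y=1+\gamma\,(2y-1),$$

where $\gamma=0$ when $\eta=0$. By Cauchy–Schwarz, $|\gamma|\le7\sqrt{2s}\,\theta/r<1/2$, so $k_Y$ is a smooth positive density. The normal law is uniform for every $R$. The abnormal density is

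$$\tilde q^{\,R}(x,y)=\big(1+\eta(x)(2y-1)\big)\prod_{i\le p}g'(x_i).$$

We check that this model lies in the class.

- Assumption 1 holds with $x^*=0$. The only canonical shield is $R$, and all root causes are visible.
- Marginals on at most $s$ coordinates are at least $\kappa=2^{-s}$.
- The gradient of $\eta$ is $O(\theta/r)$. So marginals on at most $s+1$ coordinates are Lipschitz and bounded above and below, with constants depending only on $s$. This gives $L$.
- For $j\in[p]$, every abnormal conditional distribution function is at least $\frac58\cdot\frac{1-\theta}{1+\theta}\ge\frac12+\varepsilon$ at the point $1/2$.
- If $S$ does not shield $Y$, it misses some $i\in R$. We have $\tilde{\mathbb P}(\Delta_i<r)\le6r\le1/2$, and $X_1,\dots,X_p$ are independent. Hence $\tilde{\mathbb E}[\eta\mid x_S]\ge\theta/2$, and the two distribution functions of $Y$ differ at $1/2$ by at least $\theta/8=\varepsilon$.

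Let $\tilde q^{\,0}$ be the abnormal density with $\eta$ replaced by the constant $\theta$. It does not depend on $R$, and

$$\mathrm{KL}(\tilde q^{\,R}\,\|\,\tilde q^{\,0})\le\int\frac{(\tilde q^{\,R}-\tilde q^{\,0})^2}{\tilde q^{\,0}}\le\theta^2\,\tilde{\mathbb P}(\|\Delta\|_2<r)\le\theta^2(6r)^s=:C_s\varepsilon^{s+2}.$$

For a uniformly random $R$, the mutual information between $R$ and the data is therefore at most $nC_s\varepsilon^{s+2}$. By Fano's inequality, every estimator has average error at least

$$1-\frac{nC_s\varepsilon^{s+2}+\log2}{\log\binom ps}.$$

Since $\binom ps\ge p\ge16$, this is at least $1/2$ when $c=1/(4C_s)$. ∎

## D Proof of Theorem 4

**(a)** Let $Z\sim q_{\{i\}}$ and $W=Z+\xi$, where $\xi$ is independent and uniform on $J=[-|t|/4,|t|/4]$. Use $W$ as the hidden variable, after transforming it to a uniform one. Let $k_i$ be the conditional density of $Z$ given $W$, and let $h_i(z)=z+t$. Then $X_i-W$ lies in $J$ in the normal regime and in $J+t$ in the abnormal regime.

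Choose a continuous $\lambda:\mathbb R\to[0,1]$ equal to $0$ on $J$ and to $1$ on $J+t$. Order $V$ with $i$ first, and give each other node $v$ all its predecessors and the hidden node as parents. Set

$$k_v=\big(1-\lambda(x_i-W)\big)\,q(x_v\mid x_{<v})+\lambda(x_i-W)\,\tilde q(x_v\mid x_{<v}).$$

These kernels are the same in both regimes, and the model generates $(q,\tilde q)$. For the Gaussian pair, no node has a witness, so Assumption 2 holds vacuously.

**(b)** Factor both laws of $(X_1,X_2)$ in the order $X_2,X_1$, and keep $k_Y$. For each of the two nodes, let $F$ and $\tilde F$ be its distribution functions given its new parents. Take the normal conditional density as its kernel, and set $g=F^{-1}\circ\tilde F$. These functions are smooth, with positive kernels and increasing $g$, and they reproduce both laws.

In both graphs, $X_1$ and $X_2$ have no shields, and $S$ shields $Y$ exactly when $X_2\in S$. The two models thus have the same shields and the same witnesses. Their root-cause sets are $\{1,2\}$ and $\{2\}$. ∎
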